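# Saving labels is as hard as agnostic learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu, and Monteleoni reduced agnostic active learning to minimization of the 0–1 loss, and asked whether convex optimization could take its place. We give a reduction in the opposite direction. We ask a learner only to come within $\varepsilon$ of the error rate $\nu$ of the linear separator chosen by a convex loss, such as the logistic or hinge loss. For Gaussian inputs in $\mathbb{R}^d$, we prove that (1) an efficient learner can do this with a polynomial saving in labels if and only if linear separators are efficiently agnostically learnable, and (2) if continuous LWE is subexponentially hard, every efficient active learner needs $\tilde\Omega(d\nu/\varepsilon^2)$ labels once $d$ and $\nu/\varepsilon$ are at least polylogarithmic. This is the full supervised sample complexity. For the logistic and square losses an efficient supervised learner attains it, whereas an inefficient active learner needs only $\tilde O(d\nu^2/\varepsilon^2)$ labels. For general distributions with small disagreement coefficient, the barrier extends to every constant-factor approximation, even when the convex loss chooses the Bayes classifier.

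## Introduction

The theory of agnostic active learning promises large savings. Suppose the best linear separator in $\mathbb{R}^d$ has error $\nu$, and we want error $\nu+\varepsilon$ for some $\varepsilon\le\nu$. The usual supervised sample complexity is about $d\nu/\varepsilon^2$. The algorithm of Dasgupta, Hsu, and Monteleoni (2007) requests only about $\theta d\nu^2/\varepsilon^2$ labels, where the disagreement coefficient $\theta$ is $\Theta(\sqrt d)$ for Gaussian inputs. When $\varepsilon$ is comparable to $\nu$, the saving is exponential.

That algorithm calls a subroutine that minimizes the 0–1 loss. Supervised learning avoids this intractable step by minimizing a convex loss and accepting whatever error rate results. It is natural to hope that active learning can make the same compromise. Dasgupta, Hsu, and Monteleoni close their paper with two suggestions of this kind:

1. There may be a consistent active learner that solves only convex problems.
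2. Their reduction is benign: since it works with samples from the original distribution, it should meet hard instances only when the hardness is already in the data.

We show that both hopes fail in general. Saving labels can itself turn an easy learning problem into an intractable one.

Here is the kind of distribution responsible. The labels mostly follow an obvious hyperplane. In a thin band around it they look like coin flips, but they conceal a pattern, and a slightly tilted separator exploits this pattern to gain a little accuracy. Away from the band, a small fraction of the labels are noisy. This noise is very slightly lopsided, by just enough to pull logistic regression onto the tilted separator.

A supervised learner sees all the labels and is led to the right answer. An active learner sees that every good separator agrees outside the band, and stops buying labels there. Statistically this is sound, because the band determines the tilt. But extracting the tilt from the band is computationally hard. The labels that were statistically redundant were the ones that made the problem tractable.

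To turn this picture into theorems, we ask very little of the active learner. It may use any polynomial-time method and return any classifier. It need only *match* a convex loss, meaning that its error rate is within $\varepsilon$ of that of the loss's minimizer. We prove the following for the logistic, hinge, square, and exponential losses, among others.

- **A converse reduction** (Theorem 1). For Gaussian inputs, any efficient learner that matches the loss with $\mathrm{poly}(d)\,\nu^{1.01}/\varepsilon^2$ labels yields an efficient agnostic learner for linear separators with arbitrary labels. The implication also runs the other way. No complexity assumption is involved.
- **No savings beyond logarithmic factors** (Theorems 2 and 3). Under a lattice assumption, efficient learners need $\tilde\Omega(d\nu/\varepsilon^2)$ labels when $d$ and $\nu/\varepsilon$ are at least polylogarithmic. For the logistic and square losses, an efficient supervised learner meets this bound in all three parameters.
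- **No constant-factor approximation** (Theorem 4). If the inputs are only required to have $\theta=O(\sqrt d)$, then an efficient learner that saves labels cannot even guarantee error $O(\nu)$. This holds although the convex loss selects the Bayes classifier.

Two ideas drive the proofs. First, a small amount of label noise can steer the minimizer of any convex loss *exactly* onto a chosen separator. A learner that requests few labels never meets this noise, so a reduction can simulate the learner without knowing where the noise points. Second, to reach the full supervised rate, we must handle learners that meet the noise many times. We show that everything such a learner sees can be generated online from one noisy copy of the hidden direction.

## Related work

Agnostic active learning began with Balcan, Beygelzimer, and Langford (2006) and the analysis of Hanneke (2007). After Dasgupta, Hsu, and Monteleoni (2007), the required subroutine was simplified to unconstrained error minimization (Beygelzimer et al., 2010; Huang et al., 2015). Zhang and Chaudhuri (2014) obtained $\tilde O(d\nu^2/\varepsilon^2)$ labels for linear separators under log-concave distributions, and Hanneke (2025) showed that the leading term $d\nu^2/\varepsilon^2$ is achievable for every VC class. All of these methods optimize the 0–1 loss.

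Beygelzimer, Dasgupta, and Langford (2009) gave an active learner that is consistent for convex losses, and Hanneke and Yang (2010) proved statistical limits on actively minimizing the convex risk itself. We ask only for a good error rate, so those limits do not apply to our task. Guarantees on the error rate are known when the model is well specified or nearly so (Hanneke and Yang, 2019; Zhu and Nowak, 2022). Ganju et al. (2025) relax this to a condition under which the convex minimizer agrees with the Bayes classifier on every subregion of the input space. Theorem 4 shows that agreement on the original distribution alone does not suffice.

For log-concave inputs, Awasthi, Balcan, and Long (2017) efficiently achieve error $O(\nu)$ with exponential label savings. For the uniform distribution, Daniely (2015) improves the factor to any constant above 1. So Theorem 2 needs some gap between $\varepsilon$ and $\nu$, and Theorem 4 needs non-Gaussian inputs.

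Agnostic learning of Gaussian halfspaces is hard under lattice assumptions (Tiegel, 2023; Diakonikolas, Kane, and Ren, 2023; Huang and Juba, 2026), as is distribution-free learning with Massart noise (Diakonikolas et al., 2022). We borrow from these papers the use of periodic labels and polynomial features. Their instances stay hard with any polynomial number of labels, so they do not distinguish active from supervised learning. The active lower bound of Diakonikolas, Kane, and Ma (2024) is information-theoretic and comes from a rare class.

The idea that extra examples can reveal a computational secret goes back to Decatur, Goldreich, and Ron (1997) and Servedio (2000), who designed concept classes for the purpose. Here the class, the input distribution, and the supervised method are the standard ones. The sensitivity of convex losses to distant noise is also known, usually as a defect (Long and Servedio, 2010).

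## Preliminaries

### Learning framework and convex losses

Let $\mathcal{D}$ be a distribution over $\mathbb{R}^d\times\{\pm1\}$, and let $\mathrm{err}_{\mathcal D}(h)=\Pr[h(x)\ne y]$. We write $h_v(x)=\mathrm{sign}(v\cdot x)$ and $\mathrm{opt}_{\mathcal D}=\inf_{v\neq 0}\mathrm{err}_{\mathcal D}(h_v)$. We call $\mathcal D$ *Gaussian* if its marginal on $x$ is $N(0,I)$. The standard normal density is $\varphi$, and $Z$ denotes a standard normal variable. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in $d/\varepsilon$.

If $h^*$ is an optimal separator, the disagreement coefficient is
$$\theta=\sup_{r\ge \mathrm{opt}_{\mathcal D}+\varepsilon}\frac1r\Pr_x\big[\exists v:\ \Pr[h_v\neq h^*]\le r,\ h_v(x)\ne h^*(x)\big].$$

An active learner is given $d\geq 2$ and $0<\varepsilon\le\nu\le1/10$. It draws a pool of i.i.d. examples with their labels hidden, adaptively requests at most $q$ of the labels, and returns a classifier. This includes stream-based and semi-supervised learners. We let $T$ bound its running time, its pool size, and the time to evaluate its output, and we always take $T\ge1000d/\varepsilon$. The learner is *efficient* if $T=\mathrm{poly}(d/\varepsilon)$. Our simulations cut the learner off if it exceeds $q$ or $T$. As is customary for Gaussian data, we allow exact real arithmetic.

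**Definition 1.** *A* surrogate *is either the square loss $\ell(z)=(1-z)^2$, or a convex nonincreasing function $\ell:\mathbb R\to[0,\infty)$ of at most exponential growth that is differentiable at $0$ with $\ell'(0)<0$. We say that $\ell$* selects *the unit vector $w$ on $\mathcal D$ if*
$$\mathrm{risk}_{\mathcal D}(v)=\mathbb E\,\ell(y\,v\cdot x)$$
*has a unique minimizer, and this minimizer is a positive multiple of $w$.*

**Definition 2.** *A learner* matches *$\ell$ if, on every Gaussian $\mathcal D$ on which $\ell$ selects some $w$ with $\mathrm{err}_{\mathcal D}(h_w)\le\nu$, it returns with probability at least $2/3$ a classifier of error at most $\mathrm{err}_{\mathcal D}(h_w)+\varepsilon$. A learner* saves labels *if, for some constants $C,c>0$,*
$$q\le C\,(d\nu/\varepsilon)^C\,\varepsilon^{-(1-c)}.$$

The supervised rate is $(d\nu/\varepsilon)\cdot\varepsilon^{-1}$. Saving labels is therefore a weak requirement: any improvement in the last exponent counts, whatever polynomial is paid in $d\nu/\varepsilon$.

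### Continuous LWE

**Definition 3.** *Let $\gamma=6\sqrt n$. In the problem $\mathrm{CLWE}(n,\beta)$, we receive independent pairs $(\xi,\omega)$ with $\xi\sim N(0,I_n)$ and $\omega\in\mathbb R/2\pi\mathbb Z$, and must distinguish two cases.*

- Planted: *$\omega=\gamma\,\sigma\cdot\xi+e$, where $\sigma$ is a uniformly random unit vector shared by all pairs, and $e\sim N(0,\beta^2)$ is fresh noise.*
- Null: *$\omega$ is uniform and independent of $\xi$.*

*We say CLWE is* $\delta$-hard *if, for each fixed $\beta\in(0,1]$ and all large $n$, no nonuniform algorithm with running time $2^{n^\delta}$ has distinguishing advantage $1/2$ or more.*

Bruna et al. (2021) introduced this problem. They gave a polynomial-time quantum reduction to it from approximating worst-case lattice problems within polynomial factors. In our scaling, their condition is $\gamma\ge2\sqrt{2\pi n}$. As far as we know, existing attacks are consistent with $\delta$-hardness for every $\delta<1$.

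## Steering a convex loss

All of our reductions use one construction, which we describe first.

### A tilted separator in a thin band

Write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$. Fix a unit vector $s\in\mathbb R^{d-1}$ and a tilt $a>0$, and let
$$w=\frac{(1,\,as)}{\sqrt{1+a^2}},\qquad w'=\frac{(-a,\,s)}{\sqrt{1+a^2}},\qquad z=w\cdot x,\qquad x_\perp=x-zw .$$
Let $L=2\sqrt{\ln T}\ge5$ and $W=aL$. We will always have $W\le1/100$. The *band* is
$$B=\{x:\ |t|\le W,\ |z|\le1\}.$$
Its Gaussian measure is at most $\Pr[|t|\le W]\le W$.

Call a point *typical* if $|s\cdot u|\le L$. A Gaussian point is atypical with probability at most $e^{-L^2/2}=T^{-2}$, so a whole Gaussian pool is typical with probability at least $1-1/T$. A typical point lies in $B$ exactly when $|t|\le W$, and otherwise has $h_w(x)=\mathrm{sign}(t)$. Both facts can be used without knowing $s$.

**Definition 4.** *A* band distribution *is a Gaussian distribution $\mathcal G$ with $y=h_w(x)$ for all $x\notin B$. It is* aligned *if, for $x\in B$, the law of $y$ given $x$ depends only on $z$.*

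The steering noise is as follows. Let $\psi(r)=\mathbb E\,\mathrm{sign}(r+Z)$, so that $|\psi(r)|<1$ and $|\psi(r)|\le|r|$. For a unit vector $g\perp w$, $b\in(0,1]$, and $\rho\in[-1,1]$, let $\mathcal Q_{g,b,\rho}$ be the Gaussian distribution with
$$\mathbb E[y\mid x]=\rho\,\psi(b\,g\cdot x).$$
Under $\mathcal Q_{g,b,\rho}$, the variable $z$ is independent of $(x_\perp,y)$. Hence $yz$ is standard normal and independent of $(x_\perp,y)$.

The next lemma allows a further component $\mathcal C$. It is absent ($p=0$) until Theorem 4.

**Lemma 1.** *Let $\mathcal G$ be a band distribution. Let $\mathcal C$ be a distribution of labeled examples with $\|x\|\le a$, under which $z$ has no atom except possibly at $0$. Let $p\in[0,1/2]$, $\kappa\in(0,1/2]$, and $b\in(0,1]$. Suppose that $\kappa b\ge28W\sqrt d$, or that $\mathcal G$ is aligned and $\kappa b\ge28a$. Then for every surrogate $\ell$ there exist $g$ and $\rho$ such that $\ell$ selects $w$ on*
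$$\mathcal D=(1-\kappa)\big((1-p)\mathcal G+p\,\mathcal C\big)+\kappa\,\mathcal Q_{g,b,\rho}. \tag{1}$$
*If $\mathcal G$ is aligned and $p=0$, we may take $g=w'$.*

*Proof.* We first choose the length of the minimizer. The convex function $F(R)=\mathrm{risk}_{\mathcal D}(Rw)$ does not depend on $g$ or $\rho$. We have $F'(0)=\ell'(0)\,\mathbb E_{\mathcal D}[yz]<0$, because
$$\mathbb E_{\mathcal D}[yz]\ge(1-\kappa)\Big(\tfrac12\big(\sqrt{2/\pi}-2W\big)-a\Big)>0 .$$
Also $F(R)\to\infty$ as $R\to\infty$, because $\ell(r)\ge\max(0,\ell'(0)r)$ and $\Pr[yz<0]>0$. So $F$ has a minimizer $R>0$.

The loss has countably many kinks, none of them at $0$. By dominated convergence, the risk is differentiable at $Rw$, with gradient $\mathbb E[f(z,y)\,x]$, where $f(z,y)=y\,\ell'(Ryz)$. The component of this gradient along $w$ is $F'(R)=0$. It remains to cancel $\mathbb E[f(z,y)\,x_\perp]$.

Let $\Lambda>0$ be the Lipschitz constant of $\ell$ on $[-R,R]$, so that $|f(z,y)|\le\Lambda$ when $|z|\le1$. Then $\|\mathbb E_{\mathcal C}[f x_\perp]\|\le\Lambda a$. For Gaussian $x$, independence gives $\mathbb E[f(z,\mathrm{sign}\,z)\,x_\perp]=0$, and so
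$$\mathbb E_{\mathcal G}[fx_\perp]=\mathbb E_{\mathcal G}\big[\mathbb 1_B\,\big(f(z,y)-f(z,\mathrm{sign}\,z)\big)\,x_\perp\big].$$
This has norm at most $2\Lambda\,\mathbb E[\mathbb 1_B\|x\|]\le2\Lambda W\sqrt d$.

If $\mathcal G$ is aligned we can say more. Let $\zeta=w'\cdot x$, so that $t\sqrt{1+a^2}=z-a\zeta$. Given $z\in[-1,1]$, the band is the event $\zeta\in[\zeta_-,\zeta_+]$, where $\zeta_\pm=(z\pm W\sqrt{1+a^2})/a$. Thus $\mathbb E_{\mathcal G}[fx_\perp]$ is parallel to $w'$, and its norm is at most
$$2\Lambda\int_{-1}^1|\varphi(\zeta_-)-\varphi(\zeta_+)|\,\varphi(z)\,dz\le2\Lambda\cdot2a\,\varphi(0)\le2\Lambda a .$$

For the steering noise, the independence noted above gives
$$\mathbb E_{\mathcal Q}[fx_\perp]=\rho\cdot\mathbb E[\ell'(RZ)]\cdot\mathbb E[Z\psi(bZ)]\cdot g .$$
Gaussian integration by parts gives $\mathbb E[Z\psi(bZ)]=b\sqrt{2/\pi}/\sqrt{1+b^2}\ge b/2$. We also have $-\mathbb E[\ell'(RZ)]\ge\Lambda/7$. For a nonincreasing loss, this is because $-\ell'\ge\Lambda$ to the left of $-R$ and $\Pr[Z<-1]>1/7$. For the square loss, the left side equals $2$, while $R=\mathbb E[yz]/\mathbb E[z^2]\le(\mathbb E z^2)^{-1/2}\le\sqrt2$ and so $\Lambda=2(1+R)<5$.

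Thus $\kappa\,\mathbb E_{\mathcal Q}[fx_\perp]$ can be made any vector orthogonal to $w$ of norm at most $\kappa b\Lambda/14$. By hypothesis, this suffices to cancel the other terms. Then $Rw$ minimizes the risk.

For uniqueness, note that there is some $z_0>0$ such that $\ell$ is not affine on any neighborhood of $z_0$, since otherwise $\ell$ would become negative. For $v\ne v'$, the points $x$ with $z_0$ strictly between $v\cdot x$ and $v'\cdot x$ form a nonempty open set. Under $\mathcal Q$, the vector $yx$ has positive density everywhere. So the risk is strictly convex. □

Although the steering noise controls the convex minimizer, it has almost no effect on comparisons of error rates.

**Lemma 2.** *Let $\mathcal D$ be as in (1) with $p=0$. Then $\mathrm{err}_{\mathcal D}(h_w)\le W+\kappa/2$, and every classifier $h$ satisfies*
$$(1-\kappa)\,\mathbb E_{\mathcal G}\big[\mathbb 1_B\,y\,(h_w-h)\big]\le2\big(\mathrm{err}_{\mathcal D}(h)-\mathrm{err}_{\mathcal D}(h_w)\big)+2\kappa bW .$$

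*Proof.* The separator $h_w$ errs only on $B$ under $\mathcal G$, and with probability $1/2$ under $\mathcal Q$. This gives the first claim.

Twice the error difference is $\mathbb E_{\mathcal D}[y(h_w-h)]$. Points outside $B$ contribute a nonnegative amount, since there $\mathbb E_{\mathcal D}[y\mid x]\,h_w(x)\ge1-2\kappa\ge0$. Inside $B$, the contribution of $\mathcal Q$ has absolute value at most $2\kappa b\,\mathbb E[\mathbb 1_B|g\cdot x|]$. This is at most $2\kappa bW$, because $\mathbb E[(g\cdot x)^2\mid t]\le1$ when $|t|\le1$. □

### A reduction from agnostic learning to active learning

We now hide an arbitrary learning problem in the band. The steering noise depends on the solution to that problem, but it appears only in the analysis.

**Theorem 1.** *For every surrogate $\ell$, the following are equivalent.*

1. *There is a supervised learner that, on every Gaussian distribution $\mathcal P$, runs in time $\mathrm{poly}(d/\alpha)$ and with probability at least $2/3$ returns a classifier of error at most $\mathrm{opt}_{\mathcal P}+\alpha$.*
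2. *There is an efficient active learner that, on every Gaussian $\mathcal D$ with $\mathrm{opt}_{\mathcal D}\le\nu$, requests $\mathrm{poly}(d,\nu/\varepsilon,\log(1/\varepsilon))$ labels and with probability at least $2/3$ achieves error at most $\mathrm{opt}_{\mathcal D}+\varepsilon$.*
3. *There is an efficient active learner that matches $\ell$ and saves labels.*

*Proof.* Statement 2 clearly implies statement 3.

*3 implies 1.* Let $\mathcal A$ be the active learner. Let $\mathcal P$ be a Gaussian distribution on $\mathbb R^{d-1}\times\{\pm1\}$ with optimal separator $h_s$, and let $\alpha\in(0,1)$. For an $\varepsilon$ to be chosen, set
$$\lambda=40\varepsilon/\alpha,\qquad a=4\lambda/\alpha,\qquad b=1,\qquad \nu=\kappa=28W\sqrt d .$$
Then $\nu/\varepsilon=O(L\sqrt d/\alpha^2)$. Since $\mathcal A$ saves labels, $q\kappa\le\mathrm{poly}(d,1/\alpha,\log(1/\varepsilon))\cdot\varepsilon^{c}$. So for $\varepsilon=(\alpha/d)^{C'}$ with a large constant $C'$, we have $q\kappa\le0.01$, $\kappa W\le\varepsilon$, and $\nu\le1/10$.

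Run $\mathcal A$ on examples generated as follows. Draw $t\sim N(0,1)$. If $|t|\le\lambda$, draw $(u,y)$ from $\mathcal P$. Otherwise draw $u\sim N(0,I)$, and let $y$ be a fair coin if $|t|\le W$ and $\mathrm{sign}(t)$ if $|t|>W$.

Let $\mathcal G$ be the same distribution with the labels outside $B$ reset to $h_w(x)$. This changes only atypical points. Let $\mathcal D$ be given by Lemma 1 with $p=0$. Then $\ell$ selects $w$ on $\mathcal D$, and $\mathrm{err}_{\mathcal D}(h_w)\le\nu$ by Lemma 2.

An example from $\mathcal D$ comes from $\mathcal Q$ with probability $\kappa$, independently of $x$. So our run can be coupled to agree with a run on $\mathcal D$, unless the pool contains an atypical point or a requested label comes from $\mathcal Q$. This has probability at most $1/T+q\kappa\le0.02$. Hence, with probability at least $0.6$, the output $h$ has $\mathrm{err}_{\mathcal D}(h)\le\mathrm{err}_{\mathcal D}(h_w)+\varepsilon$.

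In that case Lemma 2 gives $\mathbb E_{\mathcal G}[\mathbb 1_By(h_w-h)]\le8\varepsilon$. The coin labels contribute nothing to this expectation. Accounting for atypical points, we get
$$2\Pr[|t|\le\lambda]\cdot\mathbb E\Big[\mathrm{err}_{\mathcal P}\big(h(t,\cdot)\big)-\mathrm{err}_{\mathcal P}\big(h_w(t,\cdot)\big)\ \Big|\ |t|\le\lambda\Big]\le8\varepsilon+2T^{-2}\le9\varepsilon .$$
Since $\Pr[|t|\le\lambda]\ge\lambda/2$, the conditional expectation is at most $9\varepsilon/\lambda\le\alpha/4$. For $|t|\le\lambda$, the classifiers $h_w(t,\cdot)$ and $h_s$ differ only where $|s\cdot u|\le\lambda/a$, which has probability at most $\alpha/4$. Therefore $h(t,\cdot)$ has expected error at most $\mathrm{opt}_{\mathcal P}+\alpha/2$ on $\mathcal P$.

By Markov's inequality, a random such $t$ gives error at most $\mathrm{opt}_{\mathcal P}+3\alpha/4$ with probability at least $\alpha/5$. Repeat the whole procedure $O(1/\alpha)$ times and pick the best classifier on a fresh sample.

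*1 implies 2.* We use localization as in Daniely (2015), with the Gaussian rejection sampling of Diakonikolas, Kane, and Stewart (2018). For $\nu$ below an absolute constant, Theorem 1.1 of Awasthi, Balcan, and Long (2017) gives an efficient learner that requests $\mathrm{poly}(d,\log(1/\nu))$ labels and, with probability $0.99$, returns a separator that disagrees with an optimal separator $h^*$ on mass $O(\nu)$. Rotate so that the returned separator is $\mathrm{sign}(t)$. Its angle to $h^*$ is $O(\nu)$, so for a suitable $V=\Theta(\nu\sqrt{\log(1/\varepsilon)})$,
$$\Pr[\,|t|>V,\ h^*(x)\ne\mathrm{sign}(t)\,]\le\varepsilon/2.$$
If $\nu$ exceeds the constant or $V\ge1$, then $1/\varepsilon=O((\nu/\varepsilon)\sqrt{\log(1/\varepsilon)})$, and we simply run the supervised learner.

Otherwise, keep each unlabeled point with probability $\pi(t)=\exp(-t^2(V^{-2}-1)/2)$. A fraction $V$ of the points are kept, and for these $(t/V,u)$ is standard Gaussian. If a kept point has $|t|\le V$, request its label with probability $e^{-1/2}/\pi(t)\le1$. Give all other kept points coin labels. On the resulting distribution, every classifier $h$ has
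$$\mathbb E[y\,h(x)]=\frac{e^{-1/2}}{V}\,\mathbb E_{\mathcal D}\big[\mathbb 1[|t|\le V]\,y\,h(x)\big].$$
Rescaling $t$ preserves linear separators. Run the supervised learner with $\alpha=\varepsilon/(4V)$, amplified to success probability $0.99$. Its output has error mass on $\{|t|\le V\}$ at most $\varepsilon/2$ more than that of $h^*$. Use this classifier there, and $\mathrm{sign}(t)$ elsewhere. □

So agnostic learning is unavoidable in the reduction of Dasgupta, Hsu, and Monteleoni. Any method with comparable savings contains an agnostic learner, even if it only tries to keep up with logistic regression.

## The label complexity of efficient learners

The argument above stops at about $1/\nu$ labels, when the learner starts to see steering noise. To reach $d\nu/\varepsilon^2$, we make the noise frequent but faint, by taking $\kappa=\nu$ and $b$ small.

### Hiding a wave in the band

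Let $c>0$ be a sufficiently small absolute constant, and suppose that
$$d\ge n+3,\qquad \varepsilon\le\frac{c\,\nu}{n\ln T}. \tag{2}$$
With $\gamma=6\sqrt n$, set
$$\lambda=20\varepsilon,\qquad a=2\gamma\lambda,\qquad\kappa=\nu,\qquad b=28a/\nu .$$
Condition (2) ensures that $b\le1/3$, $W\le\nu/100$, and $\kappa bW=28aW\le\varepsilon/100$.

Let $\mathcal G_s$ be the aligned band distribution with
$$\mathbb E[y\mid x]=e^{-1/2}\sin\frac{t+a\,s\cdot u}{\lambda}\qquad\text{for }x\in B .$$
Let $\mathcal D_s=(1-\kappa)\mathcal G_s+\kappa\,\mathcal Q_{w',b,\rho}$ be given by Lemma 1. By rotational symmetry, the same $\rho$ works for every $s$. We measure how well a classifier follows the wave by
$$\Gamma(h)=e^{-1/2}\,\mathbb E\Big[\mathbb 1[|t|\le W]\,\sin\Big(\frac{t+a\,s\cdot u}{\lambda}\Big)\,h(x)\Big].$$

**Lemma 3.** *On $\mathcal D_s$, the loss $\ell$ selects $w$, and $\mathrm{err}(h_w)\le\min(\nu,\ \mathrm{opt}+\varepsilon/10)$. Every classifier $h$ with $\mathrm{err}(h)\le\mathrm{err}(h_w)+\varepsilon$ has $\Gamma(h)\ge7\varepsilon$.*

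*Proof.* Lemmas 1 and 2 show that $\ell$ selects $w$ and that $\mathrm{err}(h_w)\le\nu$.

Let $S_u(t)=\cos((t+a\,s\cdot u)/\lambda)$. For $-W\le t_1\le t_2\le W$, integration by parts gives
$$\Big|\int_{t_1}^{t_2}\sin\Big(\frac{t+a\,s\cdot u}\lambda\Big)\varphi(t)\,dt-\lambda\varphi(0)\big(S_u(t_1)-S_u(t_2)\big)\Big|\le2\lambda\varphi(0)W^2 .$$
Here we used $|\varphi(t_i)-\varphi(0)|\le\varphi(0)W^2/2$ and $\int_{-W}^W|\varphi'|\le\varphi(0)W^2$.

On $|t|\le W$, a linear separator $h$ agrees almost everywhere with $\pm\mathrm{sign}(t-t_u)$, for some $t_u\in[-W,W]$ and a sign that does not depend on $u$. Apply the estimate on both sides of $t_u$, and note that $|\mathbb E\,S_u(\pm W)|\le e^{-2\gamma^2}$. This gives
$$\big|\Gamma(h)\mp2e^{-1/2}\lambda\varphi(0)\,\mathbb E\,S_u(t_u)\big|\le\lambda\varphi(0)\big(4W^2+2e^{-2\gamma^2}\big)\le\varepsilon/1000 .$$
Now $2e^{-1/2}\lambda\varphi(0)$ lies between $9.67\varepsilon$ and $9.68\varepsilon$. So every linear separator has $\Gamma(h)\le9.7\varepsilon$. For $h_w$ the sign is positive, and typical $u$ have $t_u=-a\,s\cdot u$ and $S_u(t_u)=1$. So $\Gamma(h_w)\ge9.6\varepsilon$.

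For any classifier $h$, the quantity $\mathbb E_{\mathcal G_s}[\mathbb 1_B\,y\,h]$ is within $T^{-2}$ of $\Gamma(h)$. Lemma 2 therefore gives
$$(1-\kappa)\big(\Gamma(h_w)-\Gamma(h)\big)\le2\big(\mathrm{err}(h)-\mathrm{err}(h_w)\big)+0.03\varepsilon .$$
For linear $h$ the left side is at least $-0.1\varepsilon$, so $\mathrm{err}(h_w)\le\mathrm{opt}+\varepsilon/10$. If $\mathrm{err}(h)\le\mathrm{err}(h_w)+\varepsilon$, then $\Gamma(h)\ge9.6\varepsilon-2.03\varepsilon/0.9\ge7\varepsilon$. □

### Simulating the steering noise

Each steered label can be generated from a noisy linear measurement of $s$. The learner chooses these measurements adaptively, and the reduction must answer them without knowing $s$. The next lemma shows that one noisy copy of $s$ is enough. It is a sequential version of Gaussian data fission (Leiner et al., 2021), and is close to the composition argument of Smith and Thakurta (2022). Reducing leakage to a noisy copy of the secret is also a theme of Brakerski and Döttling (2020).

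**Lemma 4.** *Fix $s\in\mathbb R^k$. There is an efficient online procedure that is given only $r\sim N(s,I/k)$ and has the following property. Suppose that queries $v_1,v_2,\ldots$ are chosen using the earlier answers and randomness independent of $r$, and that always $\sum_jv_jv_j^\top\prec kI$. Then, conditioned on the earlier queries and answers and on that randomness, the answer to $v_j$ has law $N(v_j\cdot s,1)$.*

*Proof.* The procedure keeps a vector $r$ and a matrix $\Sigma$, initially $I/k$. The invariant is that $r$ has conditional law $N(s,\Sigma)$, where $\Sigma^{-1}$ is $kI$ minus the sum of $v_jv_j^\top$ over past queries.

On a query $v$ we have $v^\top\Sigma v<1$, since $\Sigma^{-1}-vv^\top\succ0$. Draw a fresh $Z$, and set
$$\text{answer}=v\cdot r+Z\sqrt{1-v^\top\Sigma v},\qquad r_{\rm new}=r-\frac{Z\,\Sigma v}{\sqrt{1-v^\top\Sigma v}} .$$
The answer has law $N(v\cdot s,1)$. It is jointly Gaussian with $r_{\rm new}$, and their covariance is $\Sigma v-\Sigma v=0$, so they are independent. Finally, $r_{\rm new}$ has mean $s$ and covariance
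$$\Sigma+\frac{\Sigma vv^\top\Sigma}{1-v^\top\Sigma v}=(\Sigma^{-1}-vv^\top)^{-1}.$$
This restores the invariant. □

A constant fraction of the length of $s$ is orthogonal to its noisy copy. The reduction in Figure 1 places the CLWE secret there.

---

**Algorithm 1**

Input: samples from $\mathrm{CLWE}(n,1)$, an active learner $\mathcal A$, and the number $\rho$. Let $k=d-1$.

1. Draw a uniform unit vector $s_0\in\mathbb R^k$ and $r_0\sim N(s_0,I/k)$. Let $\mu=s_0\cdot r_0/\|r_0\|$. If $\mu^2>3/4$, return "null". Let $\mu'=\sqrt{3/4-\mu^2}$. Draw a uniformly random orthogonal matrix $O$, and set $r=\|r_0\|\,Oe_1$.
2. To generate a point, take a sample $(\xi,\omega)$. Let $\tilde u\in\mathbb R^k$ have $\xi$ in coordinates $3,\ldots,n+2$ and fresh standard normals elsewhere. Draw $t\sim N(0,1)$. The point is $x=(t,u)$ with $u=O\tilde u$, and its hidden phase is
$$\omega'=t/\lambda+\omega+2\gamma(\mu\tilde u_1+\mu'\tilde u_2).$$
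3. Run $\mathcal A$ on a pool of such points. Answer each new label request as follows.
   - With probability $1-\kappa$: if $|t|>W$, answer $\mathrm{sign}(t)$; otherwise answer a random sign with mean $\sin\omega'$.
   - With probability $\kappa$: submit $v=bu/\sqrt{1+a^2}$ to the procedure of Lemma 4, returning "null" if its matrix condition would fail. Given the reply $o$, answer a random sign with mean $\rho\cdot\mathrm{sign}\big(o-abt/\sqrt{1+a^2}\big)$.
4. Let $h$ be the output of $\mathcal A$. Average $\mathbb 1[|t|\le W]\sin(\omega')\,h(x)$ over $\lceil100/\varepsilon^2\rceil$ fresh points.

Return "planted" if the average is at least $3\varepsilon$, and "null" otherwise.

*Figure 1: Using an active learner to solve CLWE.*

---

### The lower bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every surrogate $\ell$ and all large $n$. Suppose that $\mathcal A$ matches $\ell$ in time $T$, for parameters satisfying (2), and requests*
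$$q\le\frac{c}{n\ln T}\cdot\frac{d\nu}{\varepsilon^2}$$
*labels. Then Algorithm 1 solves $\mathrm{CLWE}(n,1)$ with advantage at least $1/2$ in time $\mathrm{poly}(T)$. It suffices that $\mathcal A$ succeed on the distributions $\mathcal D_s$.*

*Proof.* In the null case, the phase of a fresh point is uniform and independent of $x$ and $h$. The average in step 4 then has mean zero. By Chebyshev's inequality, it reaches $3\varepsilon$ with probability less than $0.01$.

In the planted case, define the unit vector
$$s=O\,(\mu,\ \mu',\ \sigma/2,\ 0,\ldots,0).$$
Given $\sigma$ and the choices in step 1, the points are i.i.d. Gaussian, and their phases are
$$\omega'=t/\lambda+2\gamma\,s\cdot u+e=\frac{t+a\,s\cdot u}{\lambda}+e\pmod{2\pi}.$$
So the law of the pairs $(x,\omega')$ depends only on $s$. Moreover, $\mathbb E[\sin\omega'\mid x]=e^{-1/2}\sin((t+a\,s\cdot u)/\lambda)$.

As $k\to\infty$, we have $s_0\cdot r_0\to1$ and $\|r_0\|^2\to2$ in probability. Thus $\mu^2\to1/2$, and step 1 stops with probability at most $0.01$. Conditioned on its not stopping, $(s,r)$ and $(s_0,r_0)$ have the same Gram matrix and both have orthogonally invariant laws, so they have the same law. At a cost of $0.01$ in total variation, we may therefore assume that $s$ is uniform, that $r\sim N(s,I/k)$, and that the pairs $(x,\omega')$ are independent of $r$ given $s$.

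Fix $s$. By Lemma 4, as long as the matrix condition holds, we may replace each reply $o$ by $v\cdot s+Z$ with a fresh $Z$. Then $o-abt/\sqrt{1+a^2}=b\,w'\cdot x+Z$, so the steered labels have mean $\rho\,\psi(b\,w'\cdot x)$. The other labels follow $\mathcal G_s$ on typical points. Step 3 is thus a run of $\mathcal A$ on $\mathcal D_s$, unless the pool contains an atypical point or the matrix condition fails.

To bound the latter event, let $J=\lfloor k/(30b^2\ln T)\rfloor$. The expected number of steered requests is at most $\kappa q$. By Markov's inequality, there are more than $J$ with probability at most
$$\frac{\kappa q}{J+1}\le\frac{30\,q\,(28a)^2\ln T}{\nu k}=O\Big(\frac{q\,\varepsilon^2\,n\ln T}{d\nu}\Big)\le0.01 .$$

Suppose $J\ge1$. A matrix of at most $J$ independent $N(0,I_k)$ columns has operator norm greater than $\sqrt k+\sqrt J+\tau$ with probability at most $e^{-\tau^2/2}$ (Davidson and Szarek, 2001). Take $\tau^2=2(J+1)\ln T$, and apply a union bound over the at most $T^J$ subsets of the pool of the largest size not exceeding $J$. With probability at least $1-1/T$, every set of at most $J$ pool points has
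$$\Big\|\sum b^2uu^\top\Big\|\le b^2(3k+15J\ln T)\le\frac k3+\frac k2<k .$$
So the matrix condition fails with probability at most $0.01+1/T$, however the learner chooses its requests.

Altogether, with probability at least $2/3-0.02-2/T$, the algorithm reaches step 4 with $\mathrm{err}_{\mathcal D_s}(h)\le\mathrm{err}_{\mathcal D_s}(h_w)+\varepsilon$. The average then has mean $\Gamma(h)\ge7\varepsilon$ by Lemma 3, and falls below $3\varepsilon$ with probability less than $0.01$. Thus the algorithm returns "planted" with probability at least $0.6$. □

**Corollary 1.** *Suppose CLWE is $\delta$-hard for some $\delta>0$. For every efficient learner that matches a surrogate, there is a constant $C$ such that*
$$q\ge\frac{d\nu}{\varepsilon^2\log^C(d/\varepsilon)}$$
*whenever $d/\varepsilon$ is large and $\min(d,\nu/\varepsilon)\ge\log^C(d/\varepsilon)$.*

*Proof.* Apply Theorem 2 with $n=\lceil\log^{2/\delta}(d/\varepsilon)\rceil$, supplying $d,\nu,\varepsilon,\rho$ as advice. Then $n\ln T$ is polylogarithmic in $d/\varepsilon$, and $\mathrm{poly}(T)\le2^{n^\delta}$. □

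For example, let $\nu/\varepsilon=\log^{2C}(d/\varepsilon)$. The algorithm of Dasgupta, Hsu, and Monteleoni then requests $\tilde O(d^{3/2})$ labels, while the efficient learner needs at least $d/\varepsilon$. This holds for $1/\varepsilon$ as large as $2^{d^{\Omega(1)}}$.

### A matching supervised learner

It remains to check that the task really is easy when all labels are available. The learner below uses its current predictions as a control variate.

**Theorem 3.** *The logistic and square losses are matched by an efficient supervised learner that uses $O\big((d+\log(1/\varepsilon))\,\nu/\varepsilon^2\big)$ labeled examples.*

*Proof.* For both losses, $\ell(z)-\ell(-z)$ is a negative multiple of $z$. With Gaussian inputs, the risk is therefore a function of $\|v\|$ minus a positive multiple of $v\cdot\chi$, where $\chi=\mathbb E[yx]$. If $\ell$ selects $w$, it follows that $w=\chi/\|\chi\|$. By Cauchy–Schwarz,
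$$\|\chi\|=\mathbb E[y\,w\cdot x]\ge\sqrt{2/\pi}-2\sqrt\nu\ge1/7.$$

Start from any unit vector $w_0$. In round $j\geq 1$, draw $m_j$ fresh examples and set
$$\chi_j=\sqrt{2/\pi}\;w_{j-1}+\frac1{m_j}\sum_{i=1}^{m_j}\big(y_i-h_{w_{j-1}}(x_i)\big)x_i,\qquad w_j=\frac{\chi_j}{\|\chi_j\|}.$$
Since $\mathbb E[h_v(x)x]=\sqrt{2/\pi}\,v$ for unit $v$, the estimate $\chi_j$ is unbiased given $w_{j-1}$.

We show by induction that $\mathbb E\|w_j-w\|\le2^{1-j}$. This is trivial for $j=0$. For unit $v$, the separators $h_v$ and $h_w$ disagree with probability at most $\|v-w\|/2$. So the inductive hypothesis gives $\mathbb E\,\mathrm{err}(h_{w_{j-1}})\le\nu+2^{1-j}$. Chi-square tail bounds give $\mathbb E[\|x\|^2\mathbb 1_E]\le d'\Pr[E]+\varepsilon$ for every event $E$, where $d'=O(d+\log(1/\varepsilon))$. Therefore
$$\mathbb E\|\chi_j-\chi\|^2\le\frac{4\big(d'(\nu+2^{1-j})+\varepsilon\big)}{m_j}.$$
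Since $\|w_j-w\|\le14\|\chi_j-\chi\|$, a sample of size $m_j=O(d'(\nu+2^{-j})4^j)$ completes the induction.

Stop at $j=\lceil\log_2(3/\varepsilon)\rceil$. The expected disagreement with $h_w$ is at most $\varepsilon/3$, so it is at most $\varepsilon$ with probability at least $2/3$. The sample sizes sum to $O(d'\nu/\varepsilon^2)$. □

Thus, in the setting of Corollary 1, efficiently matching logistic regression takes $\tilde\Theta(d\nu/\varepsilon^2)$ labels, whether or not the learner may choose them.

This also answers the question of whether the reduction is benign. By Lemma 3 and Theorem 3, the distributions $\mathcal D_s$ for the logistic loss are easy for supervised learning: error $\mathrm{opt}+1.1\varepsilon$ is reached in polynomial time from the usual number of examples. Yet the subproblems that Dasgupta, Hsu, and Monteleoni pose on these distributions cannot be solved efficiently. Otherwise their algorithm would contradict Theorem 2.

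## Beyond Gaussian inputs

With Gaussian inputs, one can escape these bounds by settling for error $O(\nu)$. We now show that a small disagreement coefficient is not enough to allow this escape.

**Definition 5.** *A distribution is* $(\nu,\varepsilon)$-easy *for $\ell$ if:*

1. *its marginal is a mixture of $N(0,I)$, with weight at least $1/2$, and a distribution on the unit ball;*
2. *$\ell$ selects a vector $w$ for which $h_w$ is a Bayes classifier;*
3. *every unit vector $v$ with $\|v-w\|\le\varepsilon$ has $\mathrm{err}(h_v)\le\nu$; and*
4. *$\theta\le6\sqrt d$, with $h^*=h_w$.*

On such a distribution, a supervised learner reaches error $\nu$ just by estimating the direction of the convex minimizer to accuracy $\varepsilon$. For the square loss and small $\nu$, ordinary least squares does this with $O(d/\varepsilon^2)$ examples. The algorithm of Dasgupta, Hsu, and Monteleoni reaches error $2\nu$ with $\tilde O(d^{3/2})$ labels.

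We need a hard problem whose Bayes classifier is linear and has a margin. Hardness with a linear Bayes classifier is due to Diakonikolas et al. (2022). We give a short construction that makes the margin explicit. We use the fact that one coordinate of a uniform unit vector in $\mathbb R^n$, $n\ge3$, has a unimodal density bounded by $\sqrt{n/(2\pi)}$.

**Lemma 5.** *Fix $\eta\in(0,1/100)$. For large $n$, there are $k\ge n^2$ and $\tau\in(0,1)$ with $k/\tau=2^{O(\sqrt n\log n)}$, and a procedure with expected time $\mathrm{poly}(k)$ that turns $\mathrm{CLWE}(n,\eta^2)$ samples into i.i.d. examples $(\xi',y)$, with $\xi'$ a unit vector in $\mathbb R^k$, such that:*

- *in the null case, every classifier has error at least $1/3$;*
- *in the planted case, there is a unit vector $s$ for which $h_s$ is a Bayes classifier and $\Pr[y\,s\cdot\xi'<\tau]\le18\eta$.*

*Proof.* Constants in this proof may depend on $\eta$. Let $\Pi$ be a Fejér mean of the indicator of the arc $[-\pi/3,\pi/3]$. It is a trigonometric polynomial with values in $[0,1]$ and mean $1/3$. Choose its degree, a constant, so that it is within $\eta$ of the indicator at all points at distance at least $\eta$ from $\pm\pi/3$.

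Keep only the samples with $\|\xi\|\in[\sqrt n,\sqrt n+\eta^2]$, which is a constant fraction of them. Set $y=+1$ with probability $\Pi(\omega)$, and $y=-1$ otherwise. The features will depend only on the direction $\hat\xi=\xi/\|\xi\|$. In the null case, $y$ is independent of $\hat\xi$ and equals $+1$ with probability $1/3$. This proves the first claim.

In the planted case, let $X=\gamma\,\sigma\cdot\hat\xi$, which is independent of $\|\xi\|$. Then $\Pr[y=1\mid\hat\xi]=f(X)$, where
$$f(X)=\mathbb E_{\|\xi\|,e}\,\Pi(\|\xi\|X+e).$$
The conditional density of $\|\xi\|$ is monotone on its interval and bounded by a constant. Integration by parts gives $|\mathbb E\,e^{ij\|\xi\|X}|=O(1/|X|)$ for integers $j\neq0$. Hence there is a constant $X_0$ such that $f(X)<1/2$ for all real $|X|\ge X_0$.

The function $f$ is entire, and $|f|\le e^{O(\sqrt n)}$ on the complex disk of radius $2X_0$. Also $f(0)=\mathbb E\,\Pi(e)\ge3/4$. By Jensen's formula, $f-1/2$ has $O(\sqrt n)$ zeros in the disk of radius $X_0$. Let $X_1,\ldots,X_m$ be the real points where it changes sign. The number $m$ is even, at least 2, and independent of $\sigma$. The polynomial $-\prod_i(X-X_i)$ has the sign of $f(X)-1/2$ wherever the latter is nonzero.

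Let $\xi'=2^{-m/2}(1,\hat\xi)^{\otimes m}$, so that $k=(n+1)^m$. Let $s$ be the unit vector in the direction of $-\bigotimes_i(-X_i,\gamma\sigma)$. Then
$$s\cdot\xi'=-\prod_{i=1}^m\frac{X-X_i}{\sqrt{2(X_i^2+\gamma^2)}},$$
so $h_s$ is a Bayes classifier. The density of $X$ is at most 1. Thus, except with probability $2\eta$, all $|X-X_i|\ge\eta/m$, and then
$$|s\cdot\xi'|\ge\tau:=\Big(\frac{\eta}{2m(X_0+\gamma)}\Big)^m.$$

It remains to bound the Bayes error by $16\eta$. Consider the rule that predicts $+1$ when $\sqrt nX \bmod 2\pi$ lies in the arc. The phase $\omega$ differs from $\sqrt nX$ by at most $\eta^2|X|+|e|$. Since $\mathbb EX^2=36$, this exceeds $\eta$ with probability at most $7\eta$. By unimodality, $\sqrt nX\bmod2\pi$ has density at most $1/(2\pi)+1/\sqrt n\le1$. So it is within $2\eta$ of $\pm\pi/3$ with probability at most $8\eta$. Outside these two events, the rule errs with probability at most $\eta$. □

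**Theorem 4.** *Suppose CLWE is $\delta$-hard for some $\delta>1/2$. Fix a surrogate $\ell$ and a constant $K\ge1$. No efficient learner that saves labels achieves error at most $K\nu$, with probability $2/3$, on all distributions that are $(\nu,\varepsilon)$-easy for $\ell$.*

*Proof.* Suppose $\mathcal A$ is such a learner. Apply Lemma 5 with $\eta=1/(500K)$, and let $d=k+1$. Let $\mathcal C$ be the law of $\big((0,U\xi'),y\big)$, where $U$ is independent and uniform on $(0,a)$. Set
$$a=2\varepsilon/\tau,\qquad b=1,\qquad\kappa=28a,\qquad p=W/\eta,\qquad\nu=25W .$$
Then $\nu/\varepsilon=50L/\tau$. As in Theorem 1, taking $\varepsilon=(\tau/d)^{C'}$ for a large constant $C'$ ensures that $4q\kappa\le0.01$, $p\le1/2$, and $\nu\le1/10$. In particular $4\kappa\le1$. The time bound is $T=2^{O(\sqrt n\log n)}$.

Consider the planted case, with $s$ from Lemma 5. Let $\mathcal G$ be the aligned band distribution with $\mathbb E[y\mid x]=4\kappa\,h_w(x)$ on $B$. The factor $U$ ensures that $z$ has no nonzero atom under $\mathcal C$. So Lemma 1 gives a distribution $\mathcal D$ of the form (1) on which $\ell$ selects $w$. We check that $\mathcal D$ is easy; condition 1 is immediate.

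*Condition 2.* Off the hyperplane $t=0$, the quantity $\mathbb E_{\mathcal D}[y\mid x]\,h_w(x)$ is a positive multiple of a number exceeding $(1-\kappa)(1-p)\,4\kappa-\kappa\ge0$. On that hyperplane only $\mathcal C$ has mass, and $h_w(0,U\xi')=h_s(\xi')$. So $h_w$ is a Bayes classifier.

*Condition 3.* Let $\|v-w\|\le\varepsilon$. The Gaussian components contribute at most $W+\kappa/2+\varepsilon\le5W$ to the error of $h_v$. If $y\,s\cdot\xi'\ge\tau$, then
$$y\,v\cdot(0,\xi')\ge \frac{a\tau}{\sqrt{1+a^2}}-\varepsilon>0.$$
So $\mathcal C$ contributes at most $18\eta p=18W$. The total is at most $\nu$.

*Condition 4.* A separator that disagrees with $h_w$ on mass at most $r$ is at angle at most $2\pi r$ from it. All such separators agree with $h_w$ outside $\{|z|\le2\pi r\|x\|\}$, a set of Gaussian measure at most $2r\sqrt{2\pi d}$. The component $\mathcal C$ adds mass at most $p$. Since $\mathrm{opt}_{\mathcal D}=\mathrm{err}_{\mathcal D}(h_w)\ge\kappa/2$,
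$$\theta\le2\sqrt{2\pi d}+2p/\kappa=2\sqrt{2\pi d}+L/(14\eta).$$
This is at most $6\sqrt d$ for large $n$, because $d>n^2$ and $L^2=O(\sqrt n\log n)$.

Now we describe the distinguisher. It runs $\mathcal A$ on examples that come from $\mathcal C$ with probability $(1-\kappa)p$. The remaining examples are Gaussian, labeled by a fair coin if $|t|\le W$ and by $\mathrm{sign}(t)$ otherwise. It then estimates the error of the output on a large constant number of fresh examples from $\mathcal C$, and returns "planted" if the estimate is at most $1/5$.

In the null case the true error is at least $1/3$, so this happens with probability at most $0.01$.

In the planted case, a Gaussian example of $\mathcal D$ comes from $\mathcal Q$ with probability at most $2\kappa$, independently of $x$. A band label under $\mathcal G$ is within $2\kappa$ of a fair coin in total variation. So the run agrees with a run on $\mathcal D$ except with probability $1/T+4q\kappa\le0.02$. When $\mathcal A$ succeeds, its error on $\mathcal C$ is at most
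$$\frac{K\nu}{(1-\kappa)p}\le50K\eta=\frac1{10}.$$
Thus the distinguisher has advantage at least $1/2$. Its running time is $2^{O(\sqrt n\log n)}$, which contradicts $\delta$-hardness. □

## Conclusion and future work

The reduction from active learning to agnostic error minimization has a converse. For linear separators, a learner that saves labels must be able to solve general agnostic problems, even if its only aim is to be as accurate as a convex method. Under a lattice assumption, this has two consequences:

1. With Gaussian inputs and $\varepsilon$ polylogarithmically below $\nu$, efficient active learning cannot improve on the supervised rate $d\nu/\varepsilon^2$ by more than polylogarithmic factors.
2. With general inputs of small disagreement coefficient, an efficient learner cannot save labels even at the price of a constant factor in error.

Some gaps remain. Corollary 1 does not cover the range where $\nu/\varepsilon$ lies between a constant and a polylogarithm. Our lower bounds hold for every surrogate, but we have proved the matching upper bound only for the logistic and square losses.

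More broadly, our hard distributions exploit the fact that a convex minimizer depends on labels far from its decision boundary. Known efficient methods remove this dependence, either by assuming a model for the labels or by assuming enough about the inputs to tolerate a constant-factor loss. It would be valuable to find a weaker benchmark that efficient active learners can meet on every distribution and that still reflects how well supervised learning does in practice.
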